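# On the Converse Bounds for Secure Index Coding: A Single-Codeword Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the secure basic acyclic chain bound of Liu, Ong, Sadeghi, Aboutorab, and Sharififar (2021). The setting is theirs: independent uniform messages, deterministic surjective encoding, zero-error decoding, and zero leakage of each prohibited message. We make explicit that the interior messages of the chain must be requested, a condition that the original proof also uses and that cannot be dropped. The proof fixes one codeword and bounds the size of its preimage, using one lemma and one chain-rule expansion. Their second converse, a lower bound on every positive securely achievable symmetric rate, follows from a one-line lower bound on the same quantity.

## I. Introduction

In index coding [1], [2], one broadcast must serve several receivers, each of which already holds some of the messages. The monograph [3] surveys the subject. *Secure* index coding also requires that certain messages stay hidden, either from eavesdroppers [4], [5] or from the receivers themselves [4], [6].

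Liu, Ong, Sadeghi, Aboutorab, and Sharififar [7] proved two converse results for a model with both kinds of constraint. The main one is the secure basic acyclic chain bound. Its non-secure predecessors are the bounds from almost alternating cycles [8], alignment chains [9], and weighted alignment chains [10].

The only proof of the secure bound known to us is that of [7], which has four stages:

1. It invokes the secure polymatroidal bound, a system of six conditions on a set function, whose verification is deferred to [6] and [3].
2. It invokes a lemma of [6] saying that such a function is constant on certain classes of sets.
3. It proves two lemmas on the growth of the function.
4. It shortens the chain edge by edge through repeated submodularity, following [10].

In this work, we instead fix one codeword and let $Z$ be uniform on the message tuples mapped to it. Decoding then says that a conditional entropy of $Z$ is zero, and security says that one is maximal. The encoder plays no further role. One short lemma takes the place of the first three stages, and one expansion of a conditional entropy takes the place of the fourth. Both converses of [7] become bounds on the single number $H(Z)$, and both hold for each codeword separately.

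Passing to a preimage is a known device in non-secure index coding, due to Alon et al. [11]; see also Mazumdar [12, Lemma 2]. Bounding the size of such a set through entropy is the method of Riis for guessing games [13]. Preimages are also counted in [7], at the end of the proof of the second converse. Our contribution is to run the whole secure chain argument inside one preimage. The bounds and the combinatorial definitions are those of [6], [7], and no new information inequality is involved.

Section II gives the model and the definitions. Section III proves the chain bound, and Section IV proves the lower bound. Appendix A shows why the interior messages must be requested.

We write $[n]\doteq\{1,\dots,n\}$. For $S\subseteq[n]$, we put $S^c\doteq[n]\setminus S$ and $X_S\doteq(X_a,a\in S)$.

## II. System Model and Preliminaries

### A. System Model and Problem Setup

The messages $X_1,\dots,X_n$ are independent and uniform on $\{0,1\}^t$, where $t\ge1$. Put $q\doteq2^t$. All logarithms and entropies are to base $q$, so each message has entropy $1$.

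Each party $i$ knows the messages in $A_i\subseteq[n]$ and requests those in $W_i\subseteq A_i^c$. For an eavesdropper, $W_i=\emptyset$. Party $i$ also has a prohibited set $P_i\subseteq B_i\doteq(A_i\cup W_i)^c$. A message is *requested* if it lies in some $W_i$.

A *secure index code* is a surjective map $\phi$ from the message tuples to $[M]$, where $M\ge2$, such that $Y=\phi(X_{[n]})$ satisfies, for every party $i$,

$$\textbf{Decoding:}\quad H(X_{W_i}\mid Y,X_{A_i})=0,\tag{1}$$

$$\textbf{Security:}\quad I(X_a;Y\mid X_{A_i})=0,\qquad\forall a\in P_i.\tag{2}$$

Its rate is $R=1/\log_q M$. As in [7], we consider *feasible* problems, those for which such a code exists. The symmetric secure capacity $C$ is the supremum of the rates of secure index codes.

Let $\overline{A_i}\supseteq A_i\cup W_i$ be the set of messages that party $i$ can recover from $(Y,X_{A_i})$ under every secure index code.

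### B. Existing Definitions

The following notions from [6], [7] are needed to state the bound.

**Definition 1 (Equivalent sets).** A *link* joins $U$ and $U\setminus\{a\}$ whenever $B_i\subseteq U\subseteq[n]$ and $a\in P_i$ for some party $i$. We write $S\sim S'$ if $S$ and $S'$ are joined by a possibly empty sequence of links.

The classes of $\sim$ with more than one member are exactly the g-subsets of [7, Definition 1]. Allowing $S\sim S$ for the remaining sets leaves the heights below unchanged and can only add chains.

**Definition 2 (Acyclic sequence).** Distinct messages $a_1,\dots,a_k\notin S$ are *acyclic with respect to $S$* if, for each $\ell\in[k]$, message $a_\ell$ is requested by a party whose side information is disjoint from $S\cup\{a_1,\dots,a_\ell\}$. For $S\subseteq S'$, let $h_{\rm MAIS}(S,S')$ be the greatest length of such a sequence in $S'\setminus S$.

**Definition 3 (Height).** A *move* goes from $S$ to $S'$, where $S\subseteq S'$ or $S\sim S'$. Its *weight* is $h_{\rm MAIS}(S,S')$ if $S\subseteq S'$, and $0$ otherwise. The *height* $h(L)$ is the supremum of the total weights of finite sequences of consecutive moves starting at $L$.

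**Definition 4 (Secure basic acyclic chain).** Distinct messages $i_1,\dots,i_{m+1}$, where $m\ge1$, form a *secure basic acyclic chain* if $h_{\rm MAIS}(\emptyset,S)=2$ for some $S\sim\{i_1,i_{m+1}\}$. Its *edges* are $E_j\doteq\{i_j,i_{j+1}\}$ for $j\in[m]$. Its *interior messages* are $i_2,\dots,i_m$.

### C. Fixing a Codeword

Take any secure index code and any $y\in[M]$. Let $Z=(Z_1,\dots,Z_n)$ be distributed as $X_{[n]}$ given $Y=y$. Then $Z$ is uniform on $\phi^{-1}(y)$, so $H(Z)=\log|\phi^{-1}(y)|$. For every party $i$,

$$H(Z_a\mid Z_V)=0\qquad\text{if }a\in W_i\text{ and }V\supseteq A_i,\tag{3}$$

$$H(Z_a\mid Z_V)=1\qquad\text{if }a\in P_i\text{ and }V\subseteq\overline{A_i}.\tag{4}$$

Equation (3) is immediate from (1). For (4), note that $X_a$ is independent of $X_{A_i}$, so by (2) it is independent of the pair $(Y,X_{A_i})$. This pair determines $(Y,X_V)$. Hence $X_a$ stays uniform given any value of $(Y,X_V)$.

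Equations (3) and (4) are the only consequences of decoding and security used in the proofs below.

## III. Secure Basic Acyclic Chain Bound

We first translate the heights and the condition on the two ends of the chain into statements about erasing coordinates of $Z$.

**Lemma 1.** *For every $L\subseteq[n]$,*

$$H(Z_{L^c})\le n-|L|-h(L).\tag{5}$$

*Moreover, if $E=\{i_1,i_{m+1}\}$ is the pair of ends of a secure basic acyclic chain, then $Z_{E^c}$ determines $Z$.*

*Proof:* Put $f(U)\doteq|U|+H(Z_{U^c})$, so that $f(\emptyset)=H(Z)$ and $f(U)\le n$. For $a\in U$,

$$f(U)-f(U\setminus\{a\})=1-H(Z_a\mid Z_{U^c})\ge0.$$

Across a link, this difference is $0$ by (4), because $U^c\subseteq A_i\cup W_i$. When the next member of an acyclic sequence is inserted, it is $1$ by (3). We can pass from $S$ to $S'\supseteq S$ by inserting a longest acyclic sequence first and the other elements afterwards. Thus every move raises $f$ by at least its weight.

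Starting at $L$ gives $f(L)+h(L)\le n$, which is (5). With $S$ as in Definition 4, the moves $\emptyset\to S\to E$ give $H(Z)+2\le f(E)=2+H(Z_{E^c})$. Hence $H(Z\mid Z_{E^c})=0$. ∎

We can now prove the main theorem of [7], together with its version for a single codeword.

**Theorem 1 (Secure basic acyclic chain bound).** *Consider a feasible problem and a secure basic acyclic chain $i_1,\dots,i_{m+1}$ whose interior messages are requested. Every codeword $y$ of every secure index code satisfies*

$$\log|\phi^{-1}(y)|\le n-\frac{1+m+\sum_{j\in[m]}h(E_j)}{m}.\tag{6}$$

*Consequently,*

$$C\le\frac{m}{1+m+\sum_{j\in[m]}h(\{i_j,i_{j+1}\})}.\tag{7}$$

*Proof:* Let $O\doteq\{i_1,\dots,i_{m+1}\}^c$ be the set of messages off the chain. By Lemma 1, $Z_O$ and the $m-1$ interior coordinates determine $Z$. Revealing the chain from left to right, we get

$$
\begin{aligned}
m-1&\ge H(Z\mid Z_O)\\
&=\sum_{j\in[m-1]}H(Z_{i_j}\mid Z_O,Z_{i_1},\dots,Z_{i_{j-1}})+H(Z\mid Z_{E_m^c})\\
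&\overset{(a)}{\ge}\sum_{j\in[m]}H(Z\mid Z_{E_j^c})\\
&\overset{(b)}{\ge}\sum_{j\in[m]}\bigl(H(Z)-n+2+h(E_j)\bigr).
\end{aligned}
$$

In (a), for each $j<m$ we enlarge the conditioning to $Z_{E_j^c}$ and use $H(Z_{i_j}\mid Z_{E_j^c})=H(Z\mid Z_{E_j^c})$. This equality holds because $i_{j+1}$ is requested, so by (3) the other $n-1$ coordinates determine $Z_{i_{j+1}}$. Step (b) is (5) with $L=E_j$. Rearranging gives (6).

The $M$ preimages partition $q^n$ tuples, so some $y$ has $\log|\phi^{-1}(y)|\ge n-1/R$. Applying (6) to this $y$ bounds $R$ by the right-hand side of (7). ∎

Since (7) holds for each such chain, the bound $C\le C_{\rm S\text{-}BAC}$ of [7], which ranges over the chains, follows too.

**Remark 1.** The condition on interior messages is automatic when every message is requested. It is not written in [7, Theorem 1], but the proof there uses it. That proof needs its set function to satisfy $g(\{i_j\})=R$ for $2\le j\le m$, and [7, Proposition 1] provides this only for requested messages. Appendix A shows that (7) can fail without the condition.

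**Remark 2.** The function $f$ is a single-codeword counterpart of the function $g(U)=H(Y\mid X_{U^c})/\log M$ of [6], [7]. Indeed, the average of $f(U)$ over the codeword is $n-H(Y)+H(Y\mid X_{U^c})$. Because we do not average, (6) bounds the min-entropy of $Y$ from below, and hence also $H(Y)$ and $\log M$.

**Example 1.** The problem in [7, Example 1] has $n=10$ and the chain $1,2,3$, with both edges of height $2$. Erasing either edge leaves entropy at most $6$, while erasing the whole chain loses entropy at most $1$. The proof above reads $1\ge2(H(Z)-6)$. Thus $H(Z)\le13/2$ and $C\le2/7$.

## IV. A Lower Bound on $C$ from the Security Constraints

The second converse, [7, Theorem 2], comes from bounding $H(Z)$ in the other direction.

**Theorem 2.** *Consider a feasible problem and distinct messages $i_1,\dots,i_k$. Suppose that for each $\ell\in[k]$, some party $j_\ell$ has $i_\ell\in P_{j_\ell}$ and $\{i_1,\dots,i_{\ell-1}\}\subseteq\overline{A_{j_\ell}}$. Then every codeword $y$ of every secure index code satisfies $\log|\phi^{-1}(y)|\ge k$. Consequently, the rate of every such code satisfies*

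$$C\ge R\ge\frac1{n-k}.$$

*Proof:* By the chain rule and (4),

$$H(Z)\ge\sum_{\ell\in[k]}H(Z_{i_\ell}\mid Z_{i_1},\dots,Z_{i_{\ell-1}})=k.$$

All $M$ preimages therefore have at least $q^k$ elements. Hence $Mq^k\le q^n$, that is, $0<1/R\le n-k$. ∎

## Appendix A: An Unrequested Interior Message

Let $n=3$, and take one party with $A_1=\emptyset$, $W_1=\{1,3\}$, and $P_1=B_1=\{2\}$. The code $Y=(X_1,X_3)$ is secure and has rate $1/2$.

The sets $\{1,3\}$ and $\{1,2,3\}$ are joined by a link, and $h_{\rm MAIS}(\emptyset,\{1,2,3\})=2$. So $1,2,3$ is a secure basic acyclic chain, and its interior message $2$ is not requested. From either edge, the move to $\{1,2,3\}$ has weight $1$, so both heights are at least $1$. The right-hand side of (7) is then at most $2/5$, whereas $C\ge1/2$.
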